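# Sampled Finite Differences Certify Smoothness Outside a Small Set

Claude

*Autonomous unpublished manuscript*

## Abstract

A derivative penalty can be estimated by averaging squared finite differences at random points and in random directions. A rich model can overfit these probes, which is usually prevented by bounding its derivatives or weights in advance. We give guarantees without such bounds. Consider uniform points on the $d$-dimensional torus, Gaussian directions, a fixed derivative order, and any model class whose thresholded differences have VC dimension $p$. With a suitable step size, $p\cdot\mathrm{poly}(1/\alpha)$ probes suffice, independently of $d$, for the following to hold with high probability. Every model with sampled penalty at most $E$ is, outside a set of measure $\alpha$, within squared $L_2$ distance $\alpha E$ of a function whose exact penalty is at most $E$. We also prove a lower bound on the exceptional set and a weaker guarantee for bounded models under log-Lipschitz sampling densities. For orders above $d/2$, adding probes at the training inputs gives an oracle inequality at the minimax rate for bounded regression on the torus, with no upper limit on model size.

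## 1. Introduction

Penalizing derivatives is one of the oldest ways to control a flexible model (Wahba, 1990). In high dimension the penalty is an intractable integral and has to be sampled. Sample-based Approximate Regularization (SAR), due to Bachman, Farahmand and Precup (2014), replaces it by an average of $N$ squared finite differences. The method needs only function values, so it applies to arbitrary features and to neural networks.

The guarantees are much less general than the method. Bachman et al. analyze first derivatives of linear models. Their uniform bounds involve the input dimension, the size of the weights, and the largest first and third derivatives of the features. Recent results on sampled gradient penalties for deep networks also assume a uniform derivative bound (Xu & Yang, 2026). Such assumptions ask the models to be smooth before the penalty is applied. They leave open whether the sampled penalty itself enforces smoothness.

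In this paper we show that it does, outside a small set. On the torus, the number of probes required is linear in a VC dimension and independent of the input dimension. The result holds for every derivative order, and the models may be unbounded and discontinuous. Finite differences are essential: the same statement is false for exact derivatives, even with a single feature.

We define the exact regularizer in Section 2 and its sampled version in Section 3. Section 4 states the results and compares them with earlier work, and Section 5 discusses their limits. The appendices contain the proofs.

## 2. Derivative-based regularizers

Let $\mathcal X$ be $\mathbb R^d$ or the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, with a probability measure $\nu$. We identify functions on $\mathbb T^d$ with periodic functions. Fix an integer $k\ge1$ and let $\gamma=N(0,I_d)$. The exact regularizer is
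$$J(g)=\iint\big((h\cdot\nabla)^kg(x)\big)^2\,d\gamma(h)\,d\nu(x).$$
Since $h/|h|$ is uniform on the sphere, this is a multiple of the isotropic penalty of Bachman et al.

We write $D^lg$ for the tensor of $l$-th partial derivatives and $\|\cdot\|$ for the Frobenius norm. The space $H^k(\nu)$ consists of functions whose weak derivatives of orders $0,\dots,k$ lie in $L_2(\nu)$.

The *uniform setting* is $\mathcal X=\mathbb T^d$ with $\nu$ uniform. There,
$$J(g)=(2k-1)!!\sum_{\xi\in\mathbb Z^d}|\xi|^{2k}|\hat g(\xi)|^2=(2k-1)!!\int\|D^kg\|^2d\nu. \tag{1}$$
In particular, the variance of $g$ is at most $J(g)$.

More generally, we call $\nu$ *$\rho$-regular* if it has a positive density $w$ with
$$|\log w(x)-\log w(y)|\le \frac{|x-y|}{\rho\sqrt d}. \tag{2}$$
This covers the "fuzzy" and "blurry box" samplers of Bachman et al. on any dataset, provided the perturbation length is Gamma distributed with shape $d$ and scale $\rho\sqrt d$. The perturbation then has density proportional to $e^{-|y|/(\rho\sqrt d)}$, and convolution preserves (2).

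## 3. The Sampled Regularizer

### 3.1. Probes

Define
$$\Delta^r_uf(x)=\sum_{i=0}^r(-1)^i\binom ri f(x+iu),\qquad V_f(x,h)=\varepsilon^{-k}\Delta^k_{\varepsilon h}f(x),$$
where $\varepsilon>0$ is a fixed step size. A *probe* is a pair $(x,h)\sim\nu\otimes\gamma$. Given $N$ independent probes, the sampled regularizer is
$$\tilde J_N(f)=\frac1N\sum_{j=1}^NV_f(x_j,h_j)^2.$$

Its expectation is $\bar J(f)=\mathbb EV_f^2$. In the uniform setting, $\bar J(f)\le J(f)$ for $f\in H^k$, by (1) and $|e^{i\theta}-1|\le|\theta|$. A fixed smooth function therefore has a small sampled penalty on average. Our concern is the converse, uniformly over a class.

### 3.2. Model classes

Let $\mathcal F$ be a class of measurable real functions. We assume the usual measurability of suprema over $\mathcal F$. We say that $\mathcal F$ has *probe dimension* at most $p$, with $p\ge1$, if the sets
$$\{(x,h):|V_f(x,h)|>\tau\},\qquad f\in\mathcal F,\ \tau\ge0,$$
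have VC dimension at most $p$.

For the span of $p_0$ arbitrary features, each such set is the preimage of a union of two half-spaces in $\mathbb R^{p_0}$, so $p=O(p_0)$. For ReLU networks with $W$ weights and depth $H$, the quantity $V_f-\tau$ is computed by $k+1$ copies of the network and one more layer. Hence $p=O_k(WH\log W)$, whatever the size of the weights (Bartlett et al., 2019).

For $N\ge p$ and $\delta\in(0,1)$, put
$$\eta_N=\frac{p\log(2eN/p)+\log(4/\delta)}{N}.$$

### 3.3. What the probes can certify

In this generality, $\tilde J_N(f)$ cannot bound $J(f)$. A single feature may have a tall, narrow bump that every probe misses. We must therefore allow an exceptional set, and ask whether $f$ is close to a smooth function elsewhere.

## 4. Theoretical Analysis

We first study the regularizer and then a regression estimator that uses it. Unless stated otherwise, $C$ and $c$ are positive constants that depend **only on $k$**. The proofs are in Appendix A.

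**Theorem 1 (Smoothness outside a small set).** *In the uniform setting, let $0<\varepsilon\le1$ and let $\mathcal F$ have probe dimension at most $p$. With probability at least $1-\delta$, the following holds for all $f\in\mathcal F$ and $E>0$ with $\tilde J_N(f)\le E$. There are $g\in H^k$ and $S\subset\mathbb T^d$ such that*
$$J(g)\le CE,\qquad \nu(S)\le \frac{C\eta_N}{\varepsilon},\qquad \int_{S^c}(f-g)^2d\nu\le C\varepsilon^{2k}E.$$

The step size governs a trade-off. A smaller $\varepsilon$ resolves finer detail, but it lets a model change more easily without being seen. The model class enters only through the measure of $S$.

With more probes, the constant in the bound on $J(g)$ can be removed.

**Theorem 2 (No loss in the penalty).** *In the setting of Theorem 1, let $\alpha\in(0,1)$, $\varepsilon\le c\alpha^2$ and $\eta_N\le c\alpha^9\varepsilon^{4k+1}$. With probability at least $1-\delta$, for all $f\in\mathcal F$ and $E>0$ with $\tilde J_N(f)\le E$, there are $g\in H^k$ and $S$ such that*
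$$J(g)\le E,\qquad \nu(S)\le\alpha,\qquad\int_{S^c}(f-g)^2d\nu\le\alpha E.$$
*For $\varepsilon=c\alpha^2$, it suffices that $N\ge C\alpha^{-(8k+11)}\big(p\log(2/\alpha)+\log(1/\delta)\big)$.*

To interpret this, let $R$ be the population risk, under uniform inputs, of a loss that takes values in $[0,1]$ and is 1-Lipschitz in the prediction. On the event of Theorem 2, every $f\in\mathcal F$ and $\lambda>0$ satisfy
$$R(f)+\lambda\tilde J_N(f)\ \ge\ \inf_{g\in H^k}\{R(g)+\lambda J(g)\}-\alpha-\sqrt{\alpha\tilde J_N(f)}.$$
A learner thus gains almost nothing by adapting to the probes.

The next result covers data-dependent point samplers on $\mathbb R^d$.

**Theorem 3 (General point measures).** *Let $\nu$ be $\rho$-regular and $0<\varepsilon\le\rho$. Let $\mathcal F$ have probe dimension at most $p$, with $|f|\le L$ for all $f\in\mathcal F$. With probability at least $1-\delta$, for all $f\in\mathcal F$ and $E>0$ with $\tilde J_N(f)\le E$, there are $g\in H^k(\nu)$ and $S$ such that*
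$$\int\|D^kg\|^2d\nu\le C\Big(E+\frac{L^2\nu(S)}{\rho^{2k}}\Big),\qquad \nu(S)\le \frac{C\rho\,\eta_N}{\varepsilon},\qquad\int_{S^c}(f-g)^2d\nu\le C\varepsilon^{2k}E.$$

Here the dimension can enter through $\rho$. For the Gamma perturbation of Section 2, $\rho$ is the mean perturbation length divided by $d^{3/2}$, so the dependence is polynomial.

We next show that the factor $1/\varepsilon$ in Theorem 1 is needed.

**Theorem 4 (Lower bound).** *In the uniform setting, let $r$ be an integer with $2\le r\le d$. Put $\omega=2^{-r}$ and $\ell=r\log^{3/2}(8rN)$. If $\varepsilon\ell\le c$ and $p_0\ge C(1+N\varepsilon\omega)\ell$, there are $p_0$ fixed features with the following property. With probability at least $1/2$, their span contains a $\{0,1\}$-valued $f$ with*
$$\tilde J_N(f)=0,\qquad\omega\le\nu(f=1)\le1/2.$$

For this $f$, let $E\to0$ in Theorem 1. The variance of $g$ tends to zero, which forces $\liminf\nu(S)\ge\omega$. In the stated range, an exceptional set of measure below $\omega$ therefore requires about $p/(\varepsilon\omega)$ probes. This matches Theorem 1 up to logarithmic factors.

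**Remark 1.** With exact derivatives, no number of probes depending only on $p$ suffices. Take one smooth feature that is locally constant outside a set of measure $1/(2N)$, and equals $0$ and $1$ on about half of the torus each. Its sampled derivatives all vanish with probability at least $1/2$.

We now turn to regression. Let $(X_i,Y_i)_{i\le n}$ be i.i.d., with $X_i$ uniform on $\mathbb T^d$ and $|Y_i|\le1$. Write $f^*(x)=\mathbb E[Y\mid X=x]$ and $L_n(f)=\frac1n\sum_i(f(X_i)-Y_i)^2$.

The exceptional set could contain every training input, so we also probe there. Let $\tilde J_N'$ be a second sampled regularizer whose points are drawn uniformly from $X_1,\dots,X_n$. Bachman et al. likewise mix data-centred and uniform samplers in their experiments.

**Theorem 5 (Regression with models of any size).** *Let $2k>d$, $\lambda=n^{-2k/(2k+d)}$ and $\varepsilon=\lambda^{1/k}$. Let $\mathcal F$ take values in $[-1,1]$ and have probe dimension at most $p$. Choose $N$ so that $\eta_N\le\varepsilon\lambda$ for $\delta=1/n$. If $\hat f$ minimizes $L_n+\lambda(\tilde J_N+\tilde J_N')$ over $\mathcal F$ to within $\lambda$, then*
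$$\mathbb E\|\hat f-f^*\|_2^2\le\inf_{f\in\mathcal F}\big\{2\|f-f^*\|_2^2+4\lambda\bar J(f)\big\}+C_{k,d}\,\lambda .$$

If $f^*\in H^k$, then $\bar J(f)^{1/2}\le J(f^*)^{1/2}+2^k\|f-f^*\|_2/\lambda$. Once $\mathcal F$ contains a function within distance $\lambda$ of $f^*$, the risk is therefore $O((1+J(f^*))\,n^{-2k/(2k+d)})$. This is the minimax rate (Stone, 1982). The size of the model affects only the number of probes, and probes need no labels.

The closest results on sampled penalties are the following. Theorem 2 of Bachman et al. (2014) bounds $|\tilde J_N-J|$ for $k=1$ and coordinate differences. Its sampling term is of order $B^2dD_1^2\sqrt{p/N}$ up to logarithms, where $B$ bounds the weights and $D_1$ bounds the feature derivatives. Ding et al. (2024) and Xu & Yang (2026) analyze exact gradient penalties evaluated on unlabelled data; the latter require a convex class with uniformly bounded partial derivatives. Those results control the derivatives of the model itself, which is impossible without assumptions (Section 3.3). In physics-informed learning, Doumèche et al. (2025) show that sampled derivative penalties can be overfitted, and they restore consistency by penalizing the weights.

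The form of our conclusion comes from property testing. Kothari et al. (2014) and Neeman (2014) showed that a set rarely cut by short random segments is close to a set of small surface area, with dimension-free bounds. They treat one indicator function and first differences, by smoothing and thresholding. Linear smoothing fails here, because an unseen value of $f$ can be arbitrarily large. Functions with a small jump set are also known to agree with a Sobolev function outside a small set (Cagnetti et al., 2022; see also De Giorgi et al., 1989). Those results are of first order, with constants that depend on the dimension.

## 5. Discussion

The proof uses the sample only once, to bound the population penalty after a small set of probes has been discarded. The main step repairs a function from this trimmed bound. A construction based on a partition into cubes would introduce constants depending on $d$. We use robust polynomial fits in Gaussian windows, together with a stability lemma for the equation $\Delta^r_hf=0$. That lemma is a dimension-free Gaussian relative of the approximate low-degree test of Arora et al. (2022), whose error bound grows with the dimension.

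The results have limits. They certify function values outside a small set, and give no pointwise or adversarial guarantee. Independence of $d$ is proved in the uniform setting, and the regression constant does depend on $d$. We do not address optimization, and we have not optimized the exponent $8k+11$. Direction measures that vary with the location remain open.

## A. Proofs

Put $m=k+1$, and let $\mathcal P_r$ be the polynomials of degree at most $r$. Standard facts are collected in Appendix B.

We use the following identity twice. Let $X\ge0$ be a random variable on a non-atomic space, and let $B$ be an event of probability $\min(\eta,1)$ on which $X$ is largest. Then
$$\mathbb E[X^21_{B^c}]=\int_0^\infty2\tau\,\big(\mathbb P(X>\tau)-\eta\big)_+\,d\tau. \tag{3}$$

The first lemma applies a VC bound to level sets, as in Koltchinskii & Mendelson (2015).

**Lemma 6.** *Let $\nu$ be arbitrary and $0<\alpha\le1$. With probability at least $1-\delta$, every $f\in\mathcal F$ has a set $B$ of probes, of measure at most $4\eta_N/\alpha$, with $\mathbb E[V_f^21_{B^c}]\le(1+\alpha)\tilde J_N(f)$.*

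*Proof.* By Lemma 12 and the arithmetic–geometric mean inequality, all $f$ and $\tau$ satisfy
$$\mathbb P(|V_f|>\tau)\le(1+\alpha)\,\mathbb P_N(|V_f|>\tau)+4\eta_N/\alpha,$$
where $\mathbb P_N$ is the empirical measure. Apply (3). ∎

### A.1. Stability of the difference equation

Let $r\in\{k,m\}$ and $h\sim\gamma$. We consider random points $Z_0,\dots,Z_r$ in two cases, with $z$ independent of $h$.

- **(G)** $Z_i=\sigma z+ih$, where $z\sim\gamma$ and $\sigma\in\{\sqrt s,\sqrt s/2:s=1,\dots,4m^2\}$.
- **(T)** $Z_i=z+ith$ on $\mathbb T^d$, where $z$ is uniform and $t\in[1/2,1]$.

A tuple $P=(P_0,\dots,P_r)$ is *null* if $\sum_iP_i(Z_i)=0$ identically in $(z,h)$, and its entries lie in $\mathcal P_{r-1}$ in case (G) or are constants in case (T). For a tuple $F=(f_0,\dots,f_r)$ of measurable real functions, put
$$\Sigma_F=\sum_if_i(Z_i),\qquad\mathcal T_F(\tau)=\sum_i\mathbb P(|f_i(Z_i)|>\tau).$$

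**Lemma 7.** *There is $a_1=a_1(k)>0$ such that the following hold.*

*(a) If $0<a\le a_1$, $\tau>0$ and $\mathbb P(|\Sigma_F|>a\tau)\le a^2$, then $\mathcal T_{F-P}(\tau)\le a$ for some null tuple $P$.*

*(b) Suppose $\mathbb P(B)\le\omega$ and $\mathbb E[\Sigma_F^21_{B^c}]\le E$, with $E>0$. Then there are a null tuple $P$ and a set $S_0$ with $\mathbb P(Z_0\in S_0)\le C\omega$ and $\mathbb E[(f_0-P_0)^2(Z_0)1_{Z_0\notin S_0}]\le CE$.*

*Proof.* We first show that square-integrable tuples satisfy
$$\min_{P\text{ null}}\sum_i\mathbb E(f_i-P_i)^2(Z_i)\le C\,\mathbb E\Sigma_F^2. \tag{4}$$

In case (G), let $u_i\in\mathbb R^2$ be the unit vector along $(\sigma,i)$. Expand $f_i(Z_i)$ in orthonormal Hermite polynomials of the standardized $Z_i$. For a multi-index $\beta$, collect the $r+1$ coefficients in a vector $F_\beta$. Then
$$\mathbb E\Sigma_F^2=\sum_\beta F_\beta^\top G_{|\beta|}F_\beta,\qquad G_n=(\langle u_i,u_l\rangle^n)_{i,l}.$$
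The matrix $G_n$ is the Gram matrix of the tensors $u_i^{\otimes n}$. It is nonsingular for $n\ge r$, by a Vandermonde determinant, and it tends to the identity as $n\to\infty$. Its nonzero eigenvalues are therefore at least $c$, for all $n$. Projecting each $F_\beta$ onto $\ker G_{|\beta|}$ gives a null tuple that satisfies (4).

In case (T), use Fourier series. The matrix at frequency $\xi$ is $(e^{-(i-l)^2t^2|\xi|^2/2})_{i,l}$. For $\xi\ne0$ it is positive definite, depends continuously on $t|\xi|\ge1/2$, and tends to the identity. For $\xi=0$ its kernel consists of the null tuples. This proves (4).

Put $K=r+1$. If $|f_i(Z_i)|>KM$, then $|\Sigma_F|>M$ or $|f_l(Z_l)|>M$ for some $l\ne i$. By Lemma 11 there is $\theta=\theta(k)\in(0,1]$ such that
$$\mathcal T_F(KM)\le K\,\mathbb P(|\Sigma_F|>M)+K^2\,\mathcal T_F(M)^{1+\theta}. \tag{5}$$

*(a)* Suppose that $M\ge\tau$ and $\mathcal T_F(M)\le a$. Then (5) gives $\mathcal T_F(KM)\le Ca^{1+\theta}$. Define $F'$ by $f_i'=f_i1_{|f_i|\le KM}$. We always have $|\Sigma_{F'}|\le K^2M$, and $|\Sigma_{F'}|\le a\tau$ outside an event of probability $Ca^{1+\theta}$. Hence $\mathbb E\Sigma_{F'}^2\le CM^2a^{1+\theta}$.

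Apply (4) to $F'$. By Chebyshev's inequality, the resulting null tuple $P$ satisfies
$$\mathcal T_{F-P}(M/2)\le\mathcal T_F(KM)+Ca^{1+\theta}\le a,$$
provided $a_1$ is small. Since $\Sigma_{F-P}=\Sigma_F$, this halving step can be repeated. The functions are finite-valued, so we can start from $M=2^n\tau$ with $n$ large. After $n$ steps we reach $\tau$.

*(b)* Fix $a\le a_1$ with $2K^4a^\theta\le1$. If $\omega>a^2/2$, take $S_0$ to be the whole space. Otherwise (a) applies with $\tau^2=2E/a^4$. Write
$$\mathcal T^+=(\mathcal T_{F-P}-2K\omega)_+,\qquad\Gamma(M)=\mathbb P(B^c\cap\{|\Sigma_F|>M\}).$$
For $M\ge\tau$, inequality (5) gives $\mathcal T^+(KM)\le K\Gamma(M)+\mathcal T^+(M)/(2K^2)$. Thus $I(R)=\int_0^R\mathcal T^+(M)M\,dM$ satisfies
$$I(KR)\le\tfrac12K^3\tau^2+\tfrac12K^3E+\tfrac12I(KR).$$
So $I(\infty)\le CE$, and (3) with $\eta=2K\omega$ completes the proof. ∎

### A.2. A smooth robust local mean

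Fix a measurable $f$, and write $\gamma_{x,s}=N(x,sI_d)$. We call $P\in\mathcal P_k$ a *$\tau$-witness at $(x,s)$* if $\gamma_{x,s}(|f-P|>\tau)\le a$. The next lemma uses an M-estimator in the sense of Huber (1964).

**Lemma 8.** *Let $a$ be small enough, depending only on $k$. For all $s,\tau>0$ there is a $C^\infty$ function $\mu_{s,\tau}$, periodic if $f$ is, such that every $\tau$-witness $P$ at any $(x,s)$ satisfies*
$$\Big\|D^l\mu_{s,\tau}(x)-\int D^lP\,d\gamma_{x,s}\Big\|\le C\tau s^{-l/2},\qquad 0\le l\le m.$$

*Proof.* By scaling, assume $s=\tau=1$. Let $\Psi=\log\cosh$ and $\psi=\Psi'=\tanh$. For $v\in\mathbb R^d$, let $R_v$ minimize
$$R\mapsto\int[\Psi(f-R)-\Psi(f)]\,d\gamma_{v,1}$$
over $\mathcal P_k$. This functional is finite and strictly convex, and it grows linearly along every ray. So $R_v$ exists and is unique. The Hessian is positive definite, so $R_v$ is smooth in $v$ by the implicit function theorem. Set $\mu(v)=\int R_v\,d\gamma_{v,1}$.

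Replacing $f$ by $f-P$ replaces $R_v$ by $R_v-P$. We may therefore assume $P=0$ and, by translation, $x=0$. Norms and inner products below are in $L_2(\gamma)$.

*The fit is bounded.* Write $R=R_0$. Optimality gives $\int\psi(f-R)R\,d\gamma=0$. Pointwise,
$$\psi(f-R)R\le-\psi(1)|R|+4+2|R|1_{|f|>1}.$$
Hence $\psi(1)\|R\|_1\le4+2\sqrt a\|R\|_2$. For small $a$, Lemma 10(i) gives $\|R\|_2\le C$.

It follows that $|f-R|\le C$ outside a set of measure at most $a_0$, the constant of Lemma 10(ii). That lemma then yields
$$\int\psi'(f-R)Q^2d\gamma\ge c\|Q\|_2^2\qquad(Q\in\mathcal P_k). \tag{6}$$

*Its derivatives are bounded.* Put $U_v(y)=\psi(f(y)-R_v(y))$. For all $v$ and $Q\in\mathcal P_k$,
$$\int U_v(y)\,Q(y-v)\,e^{-|y-v|^2/2}dy=0.$$
Differentiating the last two factors in $v_i$ replaces $Q$ by $\partial_i^*Q=y_iQ-\partial_iQ$. Here $\partial_i^*$ is the adjoint of $\partial_i$ in $L_2(\gamma)$.

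Let $\Pi_r$ be the orthogonal projection onto $\mathcal P_r$. Differentiate along an index tuple $I$ of length $l\le m$, and set $v=0$. We obtain
$$\Pi_k\partial_v^IU=-\sum\Pi_k\,\partial_y^{I''}\,\Pi_{2m}\,\partial_v^{I'}U.$$
The sum runs over the splittings of the $l$ positions of $I$ into $I'$ and a nonempty $I''$. Square, sum over $I$, and use Lemma 10(iii):
$$\|\Pi_kD_v^lU\|_2\le C\sum_{l'<l}\|D_v^{l'}U\|_2. \tag{7}$$

We claim that $\|D_v^lR_v\|_2+\|D_v^lU\|_2\le C$ at $v=0$, for all $l\le m$. This holds for $l=0$. For $l\ge1$, the chain rule gives
$$D^l_vU=-\psi'(f-R)\,D^l_vR_v+\mathcal E_l.$$
Here $\|\mathcal E_l(y)\|$ is at most $C$ times a sum of products of the quantities $\|D_v^{l'}R_v(y)\|$, with $1\le l'<l$. Their squares are polynomials of degree at most $2k$. Induction, Hölder's inequality and Lemma 10(i) therefore give $\|\mathcal E_l\|_2\le C$.

Now (7) bounds $\|\Pi_k(\psi'(f-R)D_v^lR_v)\|_2$. Applying (6) to each component bounds $\|D_v^lR_v\|_2$, and hence $\|D^l_vU\|_2$. This proves the claim.

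Finally, $\mu(v)=\int R_v(y+v)\,d\gamma(y)$. So $D^l\mu(0)$ is a sum of $2^l$ tensors of the form $\int D_y^{l-l'}D_v^{l'}R_v\,d\gamma$, with permuted indices. Lemma 10(iii) bounds each of them. ∎

From now on we fix $a=a(k)\le a_1$ so that Lemma 8 holds and $(m+1)a\le a_0$.

### A.3. Repairing a function

**Proposition 9.** *Let $\nu$ be $\rho$-regular, $0<\varepsilon\le\rho$, and $f$ measurable. Suppose that $\mathbb E[V_f^21_{B^c}]\le E$ for a set $B$ of probes of measure at most $\eta$. Let $S_0\subset\mathcal X$ satisfy $f1_{S_0^c}\in L_2(\nu)$. Then there are $g\in H^k(\nu)$ and $S$ with*
$$\nu(S)\le C\Big(\frac{\rho\eta}\varepsilon+\nu(S_0)\Big),\qquad\int_{S^c}(f-g)^2d\nu\le C\varepsilon^{2k}E,$$
$$\int\|D^kg\|^2d\nu\le CE+\frac C{\rho^{2k}}\min\Big\{\int_{S_0^c}f^2d\nu,\ \ \nu(S)\sup_{S_0^c}f^2\Big\}.$$

As in Dorronsoro (1985), we measure smoothness of order $k$ by approximation with polynomials of degree $k$ at many scales.

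*Proof.* Let $t_j=2^j\varepsilon$, and choose $j_*$ with $t_{j_*}\in(\rho/2,\rho]$. Throughout, $z$ and $h$ are independent with law $\gamma$. For $\varphi\ge0$ and $t\le2m\rho$, condition (2) gives
$$\int\mathbb E\varphi(x+tz)\,d\nu(x)\le\mathbb Ee^{2m|z|/\sqrt d}\int\varphi\,d\nu\le C\int\varphi\,d\nu. \tag{8}$$
The last step uses $\mathbb Ee^{|z|^2/(4d)}\le\sqrt2$.

**Step 1: From one scale to all scales.** Let $K_0=16m/a$. For $0\le j\le j_*+1$, define $W_j(x,h)=|\Delta^m_{t_jh}f(x)|$ if
$$|h|\le K_0\sqrt d\quad\text{and}\quad(x+n\varepsilon h,h)\notin B\ \text{ for all integers }0\le n<m2^j.$$
Otherwise put $W_j(x,h)=\infty$. We claim that
$$\sum_jt_j^{-2k}\,\mathbb E[W_j^21_{W_j<\infty}]\le CE. \tag{9}$$

Let $V=V_f1_{B^c}$, and let $T$ shift $x$ by $\varepsilon h$. Where $W_j$ is finite, $t_j^{-k}\Delta_{t_jh}^mf=M_j(T)V$, with
$$M_j(\zeta)=(1-\zeta^{2^j})\Big(2^{-j}\sum_{0\le i<2^j}\zeta^i\Big)^k.$$
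This polynomial has degree less than $m2^j$. For $|\vartheta|\le\pi$, we have $|M_j(e^{i\vartheta})|\le C\min\{2^j|\vartheta|,(2^j|\vartheta|)^{-1}\}$. Hence $\sum_j|M_j|^2\le C$ on the unit circle.

We now use the transference argument of Calderón (1968). With $n_*=m2^{j_*+1}$, Parseval's identity on $\mathbb Z$ gives
$$\sum_{0\le n<n_*}\sum_j|T^nM_j(T)V|^2\le C\sum_{0\le n<2n_*}|T^nV|^2.$$
Integrate over $x$ and over $|h|\le K_0\sqrt d$. By (2), each shift changes the density by a factor of at most $e^{4mK_0}$. Dividing by $n_*$ proves (9).

**Step 2: Estimates at a fixed level.** For $0\le j\le j_*$, write
$$\langle\varphi\rangle_j(x)=\sum_{s=1}^{4m^2}\mathbb E\,\varphi(x+\sqrt s\,t_jz,h),\qquad[u]_j(x)=\sum_{l=0}^mt_j^l\|D^lu(x)\|.$$
Note that $[uu']_j\le C[u]_j[u']_j$. With $\bar W_j=\max(W_j,W_{j+1})$ and $\tau\in2^{\mathbb Z}$, define
$$b_{j,\tau}=\langle1_{\bar W_j>a\tau}\rangle_j,\qquad b_j=\langle1_{\bar W_j=\infty}\rangle_j,\qquad e_j^2=\langle\bar W_j^21_{\bar W_j<\infty}\rangle_j.$$
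Lemma 10(iv) gives $[b_{j,\tau}]_j+[b_j]_j\le C$ everywhere. By Chebyshev's inequality, (8) and (9),
$$b_{j,\tau}\le b_j+\frac{e_j^2}{a^2\tau^2},\qquad\sum_jt_j^{-2k}\int e_j^2\,d\nu\le CE. \tag{10}$$

Let $c_i=(-1)^i\binom mi$, and define
$$q_{j,\tau}=-\sum_{i=1}^mc_i\,\mu_{i^2t_j^2,\tau}.$$
We claim that, wherever $b_{j,\tau}\le a^2$,
$$[q_{j,2\tau}-q_{j,\tau}]_j+[q_{j,\tau}-q_{j+1,\tau}]_j\le C\tau. \tag{11}$$

Fix such a point $x$, an integer $1\le s\le4m^2$, and $j'\in\{j,j+1\}$. Apply Lemma 7(a) in case (G), with $r=m$, $\sigma=\sqrt s\,t_j/t_{j'}$ and $f_i(y)=c_if(x+t_{j'}y)$. Since $|c_i|\ge1$, we obtain $\tau$-witnesses $P_i$ at $(x,st_j^2+i^2t_{j'}^2)$ such that
$$\sum_{i=0}^mc_iP_i(x+\sqrt s\,t_jz+it_{j'}h)=0\quad\text{for all }z,h. \tag{12}$$

In particular, taking $s=i^2$ and the polynomial $P_0$, there is a $\tau$-witness at each $(x,i^2t_j^2)$, for $1\le i\le m$. It is also a $2\tau$-witness, so Lemma 8 bounds the first term of (11).

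Next, differentiate (12) $l$ times in $z$ and take expectations. The witness terms in Lemma 8 then cancel, so the function
$$R_{s,j'}=\sum_{i=0}^mc_i\,\mu_{st_j^2+i^2t_{j'}^2,\tau}$$
satisfies $[R_{s,j'}]_j(x)\le C\tau$. We now sum an array by rows and by columns, as in Rubinfeld & Sudan (1996):
$$q_{j,\tau}-q_{j+1,\tau}=\sum_{l=1}^mc_lR_{4l^2,j}-\sum_{i=1}^mc_iR_{i^2,j+1}.$$
Indeed, the terms $c_ic_l\,\mu_{(i^2+4l^2)t_j^2,\tau}$ with $i,l\ge1$ cancel. This proves (11).

**Step 3: Choosing the level locally.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. Let $O_j$ be the open set $\{b_j<a^2/4\}$.

As $\tau\to\infty$, $b_{j,\tau}$ decreases to $b_j$. So each $x\in O_j$ has a dyadic $\tau_*$ with $b_{j,\tau_*}<a^2/2$ near $x$. Near $x$, define
$$Q_j=q_{j,\tau_*}-\sum_{\tau\in2^{\mathbb Z},\ \tau<\tau_*}\chi(b_{j,\tau}/a^2)\,(q_{j,2\tau}-q_{j,\tau}).$$
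Doubling $\tau_*$ does not change this expression, so $Q_j$ is well defined on $O_j$.

By (11), the summand at level $\tau$ has $[\,\cdot\,]_j\le C\tau$ everywhere. Thus $Q_j\in C^m(O_j)$. By (10), every dyadic $\tau_*>2e_j(x)/a^2$ is admissible at $x$, and for each such choice
$$[Q_j-q_{j,\tau_*}]_j(x)\le C\tau_*. \tag{13}$$
Combine (11) and (13), and take the infimum over dyadic $\tau_*>2(e_j+e_{j+1})/a^2$. For $j<j_*$ this gives
$$[Q_j-Q_{j+1}]_j\le C(e_j+e_{j+1})\quad\text{on }O_j\cap O_{j+1}. \tag{14}$$

**Step 4: The finest and coarsest scales.** Put $b_\circ(x)=\mathbb P(W_0(x,h)=\infty)$ and $e_\circ(x)^2=\mathbb E[W_0(x,h)^21_{W_0<\infty}]$. Suppose that $x\in O_0$ and $b_\circ(x)<a^2/4$, and take a dyadic $\tau>2(e_0+e_\circ)(x)/a^2$.

Let $P_i$ be $\tau$-witnesses at $(x,i^2\varepsilon^2)$. The polynomial
$$h\mapsto f(x)+\sum_{i=1}^mc_iP_i(x+i\varepsilon h)$$
is bounded by $C\tau$ outside an event of probability at most $ma+a^2\le a_0$. By Lemma 10(ii), its mean is at most $C\tau$ in absolute value. Lemma 8 and (13) now give
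$$|f-Q_0|\le C(e_0+e_\circ)\quad\text{on }O_0\cap\{b_\circ<a^2/4\}. \tag{15}$$

At the coarsest scale, let $W'=|\Delta^k_{t_{j_*}h}f|$ where $W_{j_*}$ is finite, and $W'=\infty$ elsewhere. Put $e'^2=\langle W'^21_{W'<\infty}\rangle_{j_*}$. Where $W'$ is finite, $t_{j_*}^{-k}\Delta^k_{t_{j_*}h}f$ is an average of the shifts of $V$ used in Step 1. Hence $\int e'^2d\nu\le C\rho^{2k}E$.

On $O_{j_*}$, take a dyadic $\tau>2(e_{j_*}+e')/a^2$. Lemma 7(a) with $r=k$ supplies $\tau$-witnesses of degree less than $k$ at the variances $i^2t_{j_*}^2$. Their $k$-th derivatives vanish, so Lemma 8 and (13) give
$$\rho^k\|D^kQ_{j_*}\|\le C(e_{j_*}+e')\quad\text{on }O_{j_*}. \tag{16}$$

Finally, put $b''=\langle1_{S_0}\rangle_{j_*}$ and $e''^2=\langle f^21_{S_0^c}\rangle_{j_*}$. Where $b''<a^2/4$ and $\tau>2e''/a^2$, the zero polynomial is a $\tau$-witness at these variances. Therefore
$$[Q_{j_*}]_{j_*}\le C(e_{j_*}+e'')\quad\text{on }O_{j_*}\cap\{b''<a^2/4\}. \tag{17}$$

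**Step 5: Assembling $g$.** Put $\beta_j=b_j+b_{j+1}$ for $j<j_*$, and $\beta_{j_*}=b_{j_*}+b''$. Let $\kappa_j=\chi(8\beta_j/a^2)$, so that $[\kappa_j]_j\le C$. Define
$$g=\kappa_{j_*}Q_{j_*}+\sum_{j<j_*}u_j,\qquad u_j=\kappa_j(Q_j-Q_{j+1}),$$
$$S=\{b_\circ\ge a^2/16\}\cup\bigcup_{j\le j_*}\{\beta_j\ge a^2/16\}.$$
The support of $\kappa_j$ lies in $\{\beta_j\le a^2/8\}$. Each product therefore extends by zero to a $C^m$ function, which lies in $H^m(\nu)$ by (14) and (17).

The event $|h|>K_0\sqrt d$ contributes at most $8m^2/K_0^2=a^2/32$ to each $\beta_j$, and less to $b_\circ$. By (8) and the shift bound of Step 1, the rest of $\beta_j$ has integral at most $C2^j\eta$, plus $C\nu(S_0)$ if $j=j_*$. The rest of $b_\circ$ has integral at most $C\eta$. Markov's inequality and $\sum_{j\le j_*}2^j\le2\rho/\varepsilon$ give the bound on $\nu(S)$.

Outside $S$ the sum telescopes to $g=Q_0$. The bound on $\int_{S^c}(f-g)^2d\nu$ follows from (15), (9) and (10).

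**Step 6: The energy of $g$.** Norms are now in $L_2(\nu)$. For $G\in H^2(\nu)$, two integrations by parts give
$$\int(\operatorname{tr}D^2G)^2w=\int\|D^2G\|^2w+\int D^2G(\nabla G,\nabla w)-\int(\operatorname{tr}D^2G)\,\nabla G\cdot\nabla w.$$
This holds first for smooth compactly supported $G$, and then in general by density. Since $|\nabla w|\le w/\rho$, it follows that
$$\|\operatorname{tr}D^2G\|_2\le C\big(\|D^2G\|_2+\rho^{-1}\|DG\|_2\big). \tag{18}$$

Let $A_j=t_j^{-k}\|e_j+e_{j+1}\|_2$. By (10), $\sum_jA_j^2\le CE$. By (14), $\|D^lu_j\|_2\le Ct_j^{k-l}A_j$ for $l\le m$. For $i\le j$, integrate by parts once and apply (18) to the components of $D^{k-1}u_j$:
$$|\langle D^ku_i,D^ku_j\rangle|\le C\|D^{k-1}u_i\|_2\big(\|D^{k+1}u_j\|_2+\rho^{-1}\|D^ku_j\|_2\big)\le C2^{i-j}A_iA_j.$$
Summing over $i$ and $j$ gives $\|D^k\sum_ju_j\|_2^2\le CE$.

The derivatives of $\kappa_{j_*}$ vanish outside $S$. So (16) and (17) give, pointwise,
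$$\rho^k\|D^k(\kappa_{j_*}Q_{j_*})\|\le C(e_{j_*}+e'+1_Se'').$$
The first two terms have squared norm at most $C\rho^{2k}E$. The integral $\int_Se''^2d\nu$ is at most $C\int_{S_0^c}f^2d\nu$ by (8), and it is also at most $C\nu(S)\sup_{S_0^c}f^2$. ∎

### A.4. Proofs of the theorems

**Proof of Theorem 3.** Apply Lemma 6 with $\alpha=1$, and then Proposition 9 with $S_0=\emptyset$. ∎

**Proof of Theorem 1.** We prove a deterministic statement. In the uniform setting, suppose that $\mathbb E[V_f^21_{B^c}]\le2E$ and that $B$ has measure at most $\eta$. Then there are $g$ and $S$ with
$$J(g)\le CE,\qquad\nu(S)\le C\eta/\varepsilon,\qquad\int_{S^c}(f-g)^2d\nu\le C\varepsilon^{2k}E. \tag{19}$$
The theorem follows from this and Lemma 6.

Take $t=2^{j_*}\varepsilon\in(1/2,1]$. Then $t^{-k}\Delta_{th}^kf$ is a convex combination of at most $k/\varepsilon$ shifts of $V_f$, and these shifts preserve the measure. So $\Delta^k_{th}f$ has second moment at most $2E$ outside an event of probability at most $k\eta/\varepsilon$.

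Lemma 7(b), in case (T) with $r=k$, gives a constant $P_0$ and a set $S_0$ such that $\nu(S_0)\le C\eta/\varepsilon$ and $\int_{S_0^c}(f-P_0)^2d\nu\le CE$. Apply Proposition 9 to $f-P_0$ with $\rho=1$, add $P_0$ back, and use (1). ∎

**Proof of Theorem 2.** Work on the event of Lemma 6 with parameter $\alpha$, and scale $f$ so that $E=1$. Let $B$ be the set from that lemma, and let $g_1,S_1$ be given by (19) with $\eta=4\eta_N/\alpha$.

Put $u=f$ outside $S_1$ and $u=g_1$ on $S_1$. Then $\|u-g_1\|_2\le C\varepsilon^k$, so $\|V_u\|_2\le C$. Enlarge $B$ to $B'$ by adding the probes for which some point $x+i\varepsilon h$, with $0\le i\le k$, lies in $S_1$. Then
$$\mathbb E[V_u^21_{B'^c}]\le1+\alpha,\qquad\mathbb P(B')\le\frac{C\eta_N}{\alpha\varepsilon}\le Cc\,\alpha^8\varepsilon^{4k}. \tag{20}$$

Let $g$ minimize the convex, coercive functional $\frac\alpha2J(g)+\int\Psi(u-g)\,d\nu$ on $H^k$. Let $A$ be the Fourier multiplier $A(\xi)=(2k-1)!!|\xi|^{2k}$. The Euler–Lagrange equation is $\alpha Ag=\psi(u-g)$, so $\|Ag\|_\infty\le1/\alpha$.

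The heat operator at time $s$, minus the projection onto constants, has norm $e^{-s}$ on $L_2$ and at most $2$ on $L_\infty$. By interpolation, its norm on $L_4$ is at most $\sqrt2e^{-s/2}$. Integrating in $s$ shows that the inverse Laplacian is bounded on mean-zero functions in $L_4$, uniformly in $d$. Writing $\bar g$ for the mean of $g$, we get
$$\|g-\bar g\|_4\le C/\alpha,\qquad\|V_g\|_4\le C/(\alpha\varepsilon^k).$$
Split the inner product along $B'$. For small $c$, Hölder's inequality and (20) give
$$\langle V_g,V_u\rangle\le\sqrt{(1+\alpha)J(g)}+\alpha/2.$$

The form $\langle V_g,V_u\rangle$ has multiplier $A_\varepsilon(\xi)=\varepsilon^{-2k}\mathbb E|e^{i\varepsilon h\cdot\xi}-1|^{2k}$. Taylor's theorem and Jensen's inequality give, respectively,
$$0\le A-A_\varepsilon\le CA\min(1,\varepsilon|\xi|),\qquad A_\varepsilon\ge C^{-1}\min(|\xi|,1/\varepsilon)^{2k}.$$
Hence $A-A_\varepsilon\le C\varepsilon A\sqrt{A_\varepsilon}$ on $\mathbb Z^d$, and
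$$|\langle Ag,u\rangle-\langle V_g,V_u\rangle|\le C\varepsilon\|Ag\|_2\|V_u\|_2\le\alpha/2.$$

Combining these bounds,
$$J(g)+\frac1\alpha\int(u-g)\psi(u-g)\,d\nu=\langle Ag,u\rangle\le\frac{J(g)}2+\frac{1+3\alpha}2.$$
Since $s\psi(s)\ge\psi(1)\min(s^2,1)$, this gives $J(g)\le1+3\alpha$ and $\int\min((u-g)^2,1)\,d\nu\le C\alpha$.

With $S=S_1\cup\{|u-g|>1\}$, both $\nu(S)$ and $\int_{S^c}(f-g)^2d\nu$ are at most $C\alpha$. Replace $g$ by $\bar g+(g-\bar g)/\sqrt{1+3\alpha}$. This makes $J(g)\le1$ and moves $g$ by at most $C\alpha$ in $L_2$. Running the argument with $\alpha/C$ in place of $\alpha$ completes the proof. ∎

**Proof of Theorem 4.** Let $A=[0,\pi]^r\times\mathbb T^{d-r}$, so that $\nu(A)=\omega$. Let $\varrho$ be the $\ell_\infty$ distance to $A$. Put
$$D=k\varepsilon\sqrt{2\log(8rN)},\qquad M=\lceil\log_2(8N)\rceil,\qquad H=2MD.$$
For small $c$ we have $rH\le1$. Divide $\{0<\varrho\le H\}$ into $p_0-1$ shells of equal width. The features are the indicators of $A$ and of the shells.

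For $s\le H$ we have $\nu(\varrho\le s)=\omega(1+2s/\pi)^r\le2\omega$. For large $C$, each shell therefore has width at most $D$ and measure at most
$$\frac{2r\omega H}{p_0-1}\le\frac1{2Nm^2}.$$

With probability at least $3/4$, the first $r$ coordinates of every $h_j$ are bounded by $\sqrt{2\log(8rN)}$. Then $\varrho$ varies by at most $D$ over the $m$ points of each probe.

Link two probes if they have points in a common shell. The expected number of linked paths with $M$ distinct probes is at most $N^M(2N)^{1-M}\le1/4$. If there is no such path, $\varrho$ varies by less than $2MD=H$ over each connected cluster. So with probability at least $1/2$, no cluster meets both $A$ and $\{\varrho>H\}$.

Let $f=1$ on $A$ and on every shell visited by a cluster that meets $A$. Let $f=0$ elsewhere. Then $f$ is constant on every probe, and $\omega\le\nu(f=1)\le2\omega\le1/2$. ∎

**Proof of Theorem 5.** Constants may now depend on $k$ and $d$. The risk is at most $4$, so we may assume that $n$ is large. Write $\|G\|_{H^k}^2=\|G\|_2^2+J(G)$, and let $G^\flat$ be $G$ clipped to $[-1,1]$.

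*A bound for Sobolev functions.* Fix $\kappa>0$. We claim that, with probability at least $1-C/n$, all $G\in H^k$ satisfy
$$\|G^\flat-f^*\|_2^2\le2\big(L_n(G^\flat)-L_n(f^*)\big)+2\kappa\lambda\|G\|_{H^k}^2+C_\kappa\lambda. \tag{21}$$
For $s=0,1,\dots$, put $\eta=2^sC_\kappa\lambda$. Apply Lemma 13 to the excess losses of $G^\flat$ over the ball $\|G\|_{H^k}^2\le\eta/(\kappa\lambda)$. By Lemma 14, the entropy condition reduces to $n\eta\ge C(\kappa\lambda)^{-d/(2k)}$. This holds for large $C_\kappa$, because $n\lambda^{1+d/(2k)}=1$. The failure probabilities sum to at most $C/n$. Choosing the least admissible $s$ for each $G$ gives (21).

*The training inputs.* Let $\nu_n$ be their empirical measure, and partition the torus into cubes of side between $\varepsilon$ and $2\varepsilon$. Since $n\varepsilon^d=n^{(2k-d)/(2k+d)}$, Chernoff's bound shows that, with probability at least $1-C/n$, we have $\nu_n\le2\nu$ on every cube. Then $\nu_n*N(0,i^2\varepsilon^2I_d)$ has density at most $C$ with respect to $\nu$, for $1\le i\le k$.

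Work on these two events, on the event of Theorem 1, and on the event of Lemma 6 for $\nu_n$ with $\alpha=1$. The last is applied conditionally on the data.

*Transfer to $\mathcal F$.* Given $f\in\mathcal F$, let $E=1+\tilde J_N(f)+\tilde J_N'(f)$, and take $g,S$ from Theorem 1. Then $\nu(S)\le C\lambda\le1/2$. The bounds on $\int_{S^c}g^2d\nu$ and on the variance of $g$ give $\|g\|_{H^k}\le C\sqrt E$. By the Sobolev embedding, $\|g\|_\infty\le C\sqrt E$. Since $\varepsilon^k=\lambda$,
$$\|f-g\|_{L_1(\nu)}\le C\lambda\sqrt E.$$

The operator $\mathcal Ku=u-\mathbb E_h\Delta^k_{\varepsilon h}u$ is a signed combination of convolutions with $N(0,i^2\varepsilon^2I_d)$, for $1\le i\le k$. Put $G=\mathcal Kg$. Then $\|G\|_{H^k}\le C\sqrt E$ and $\|G-g\|_2\le C\lambda\sqrt E$.

Write $f-G=\mathbb E_h\Delta_{\varepsilon h}^kf+\mathcal K(f-g)$. In $L_1(\nu_n)$, the first term is at most $\lambda\sqrt{2E}+2^{k+2}\eta_N$, by Lemma 6 and $|f|\le1$. The second is at most $C\|f-g\|_{L_1(\nu)}$, by the density bound. Clipping only reduces the distance to $f$, so
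$$\|f-G^\flat\|_{L_1(\nu)}+\|f-G^\flat\|_{L_1(\nu_n)}\le C\lambda\sqrt E.$$

The squared loss is 4-Lipschitz on $[-1,1]$. Apply (21) with $\kappa$ small, and use $C\sqrt E\le E+C^2$. For every $f\in\mathcal F$,
$$\|f-f^*\|_2^2\le2\big(L_n(f)-L_n(f^*)+\lambda\tilde J_N(f)+\lambda\tilde J_N'(f)\big)+C\lambda.$$
Outside our events, which fail with probability at most $C/n$, the same inequality holds after adding $12$ on the right.

Apply it to $\hat f$, and compare the objective with that of a fixed $f\in\mathcal F$. Taking expectations proves the theorem, because $\mathbb E\tilde J_N(f)=\mathbb E\tilde J'_N(f)=\bar J(f)$. ∎

## B. Auxiliary Results

### B.1. Gaussian inequalities

**Lemma 10.** *The following hold under $\gamma$, with constants independent of $d$.*

*(i) On $\mathcal P_r$, any two $L_q$ norms with $1\le q<\infty$ are equivalent (Janson, 1997, Chapter 5).*

*(ii) There is $a_0=a_0(k)>0$ such that $\int_{A^c}Q^2d\gamma\ge\frac12\|Q\|_2^2$ whenever $Q\in\mathcal P_k$ and $\gamma(A)\le a_0$.*

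*(iii) For $Q\in\mathcal P_r$, we have $\|D^lQ\|_2\le r^{l/2}\|Q\|_2$.*

*(iv) If $|\varphi|\le1$, then $\|D_x^l\,\mathbb E\varphi(x+tz)\|\le C_lt^{-l}$.*

Part (ii) follows from (i) and $\int_AQ^2d\gamma\le\gamma(A)^{1/2}\|Q\|_4^2$. Part (iii) follows from the Hermite expansion. For (iv), take $x=0$ and $t=1$; the derivative then equals $\int D^l\Pi_l\varphi\,d\gamma$, and (iii) applies.

**Lemma 11 (Hypercontractivity).** *Suppose that either*

*(i) $Z,Z'$ are jointly Gaussian standard vectors with cross-covariance $bI_d$, where $0\le b\le b_0<1$, or*

*(ii) $Z$ is uniform on $\mathbb T^d$ and $Z'=Z+th$, where $h\sim\gamma$ is independent of $Z$ and $t\ge1/2$.*

*There is $\theta>0$, depending only on $b_0$ in (i) and absolute in (ii), such that*
$$\mathbb P(Z\in A,\,Z'\in A')\le\big(\mathbb P(Z\in A)\,\mathbb P(Z'\in A')\big)^{(1+\theta)/2}.$$

Case (i) is two-function Gaussian hypercontractivity (O'Donnell, 2014, Chapter 11). Case (ii) follows by tensorizing the hypercontractivity of the heat semigroup on the circle (Weissler, 1980).

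### B.2. Deviation and entropy bounds

**Lemma 12** (Anthony & Shawe-Taylor, 1993, with Sauer's lemma). *Consider a class of sets of VC dimension at most $p\le N$. With probability at least $1-\delta$, every set $A$ in the class satisfies $\mathbb P(A)\le\mathbb P_N(A)+2\sqrt{\mathbb P(A)\,\eta_N}$.*

**Lemma 13** (a special case of Györfi et al., 2002, Theorem 19.3). *There are absolute constants $c_0,C_0>0$ with the following property. Let $\mathcal G$ be a class with $|\ell|\le4$ and $\mathbb E\ell^2\le16\,\mathbb E\ell$ for all $\ell\in\mathcal G$. Let $\mathcal N(v)$ be its covering number in the supremum norm. Suppose that $n\eta\ge C_0$ and*
$$\sqrt n\,u\ge C_0\int_0^{\sqrt u}\sqrt{\log\mathcal N(v)}\,dv\quad\text{for all }u\ge\eta/8.$$
*Then, with probability at least $1-60e^{-c_0n\eta}$, every $\ell\in\mathcal G$ satisfies $\mathbb E\ell\le2\,\mathbb E_n\ell+\eta$, where $\mathbb E_n$ is the mean over $n$ i.i.d. observations.*

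**Lemma 14** (Birman & Solomjak, 1967). *If $2k>d$, the ball of radius $R$ in $H^k(\mathbb T^d)$ satisfies $\log\mathcal N(v)\le C_{k,d}(R/v)^{d/k}$ in the supremum norm.*
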